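# Best of Both Worlds Is Computationally Harder than Either World

Claude

*Autonomous unpublished manuscript*

## Abstract

The blackbox reduction of Dann, Wei and Zimmert (2023) obtains best-of-both-worlds guarantees from a base algorithm that runs with one action removed. This step can be hard to implement. We ask whether a bandit problem with an efficient algorithm for each world must have an efficient algorithm for both. If one-way functions exist, the answer is no. We construct a problem with an efficient $\tilde O(\sqrt T)$ adversarial algorithm and an efficient $O(\log T)$ stochastic algorithm. The reduction applies to it and attains both rates up to logarithmic factors, in exponential time. Yet every efficient algorithm with stochastic regret $R$ has regret $\Omega(T/R)$ against an oblivious adversary, and this trade-off is tight in $T$ up to logarithmic factors. We also give an efficient reduction that combines algorithms for the two worlds whenever the stochastic one tolerates coarse feedback. It needs neither stability nor the removal of an action.

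## 1 Introduction

A best-of-both-worlds (BOBW) bandit algorithm has regret about $\sqrt T$ on every loss sequence and about $\log T$ on i.i.d. losses, without being told which case it faces (Bubeck and Slivkins, 2012; Auer and Chiang, 2016; Zimmert and Seldin, 2021). Dann et al. (2023) gave a general recipe for such algorithms. It picks a candidate action $\hat x$ and lets it compete with a stable adversarial algorithm over the remaining actions $\mathcal X\setminus\{\hat x\}$. They note that removing an action can be awkward in structured problems, and they offer a variant that avoids it under a stronger stability assumption.

This leaves open whether the difficulty belongs to their method or to the task. *Suppose each world has an efficient algorithm, and BOBW is statistically possible. Is there an efficient BOBW algorithm?* To our knowledge, this question has not been studied.

Our contributions are as follows: 1) Assuming one-way functions, we give a problem for which the answer is no (Theorem 9). The recipe of Dann et al. applies to it, and its only inefficient step is the removal of one particular action. 2) We determine the trade-off that efficient algorithms can achieve on this problem (Table 1). 3) We show that two algorithms can always be combined efficiently, with polylogarithmic stochastic regret, if the stochastic one needs only a few feedback values (Theorem 11). 4) We show unconditionally that no blackbox combination works without such a restriction (Theorem 13).

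| Result | Efficient | Adversarial | Stochastic |
|---|---|---|---|
| Lemma 4 | yes | – | $O(n\log(nT)+\log(T)/\Delta)$ |
| Lemma 5 | yes | $\tilde O(n\sqrt T)$ | – |
| Corollary 7, via Dann et al. (2023) | no | $\tilde O(n\sqrt T)$ | $\tilde O(n^2/\Delta)$ |
| Proposition 12 | yes | $\tilde O(n^2T/R)$ | $R+\tilde O(n^2/\Delta)$ |
| Theorem 9 (lower bound) | every efficient algorithm | $\Omega(T/R)$ | at most $R$ when $\Delta\ge 3/8$ |

*Table 1: Regret on the problem of Section 4. Here $n$ is the key length, $\Delta$ is the gap, and $1\le R\le\sqrt T$.*

## 2 Related Work

The known obstacles to BOBW are statistical. They concern stronger notions of regret (Auer and Chiang, 2016), best-arm identification (Abbasi-Yadkori et al., 2018), and the instance-dependent constant in linear bandits (arXiv:2612.50364; see Zhao and Tan, 2026, for upper bounds). Ito and Takemura (2023) point out a step of their linear bandit algorithm that they could not implement efficiently. With full information there is no computational obstacle, since any two algorithms can be combined (Sani et al., 2014).

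Blum (1994) and Hazan and Koren (2016) show that online learning can be computationally harder than i.i.d. learning. Brukhim et al. (2025) prove hardness for stochastic bandits. In these results one of the worlds is itself hard, whereas both of ours are easy. Our expiring tickets adapt Blum's idea of a hidden order that helps on i.i.d. data and is useless on sorted data. We also use the binding trick of Naor (1991).

Our positive result follows the test-and-switch approach (Bubeck and Slivkins, 2012; Lee et al., 2021). Wei and Luo (2021) build tests around a blackbox stochastic algorithm, but need it to output optimistic value estimates. We use only its actions. The sampling argument behind our union bound is classical (Althöfer, 1994).

## 3 Preliminaries

A bandit problem consists of a finite action set $\mathcal X$, a finite outcome set $\mathcal W$ and a loss $\ell:\mathcal W\times\mathcal X\to[0,1]$. The horizon $T\ge2$ is known. In round $t$, the environment picks $w_t$ and the learner simultaneously picks $A_t$. The learner observes only $\ell_{t,A_t}$, where $\ell_{t,x}=\ell(w_t,x)$. Regret means
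$$\max_{u\in\mathcal X}\ \mathbb E\sum_{t=1}^T(\ell_{t,A_t}-\ell_{t,u}).$$

In the *adversarial regime*, $w_t$ may depend on the past. In the *stochastic regime*, the $w_t$ are i.i.d. from an arbitrary distribution $\nu$ on $\mathcal W$. The gap $\Delta$ is the difference between the two smallest mean losses.

For problems indexed by a size $n$, an algorithm is *efficient* if it runs in time $\mathrm{poly}(n,T)$. Our lower bound also covers randomized circuits of polynomial size, so it allows unlimited precomputation. Accordingly, one-way functions are taken to be secure against such circuits. The notation $\tilde O$ hides powers of $\log(nT)$.

**Definition 1** (iw-stable; Dann et al., 2023, Definition 8). Suppose that before round $t$ an adaptively chosen $q_t\in(0,1]$ is announced, and feedback then arrives with probability $q_t$. Let $Q_t=\sum_{s\le t}1/q_s$. An algorithm is *$\frac12$-iw-stable* over $\mathcal Y\subseteq\mathcal X$ with constants $(c_1,c_2)$ if it plays in $\mathcal Y$ and, for every $u\in\mathcal Y$ and stopping time $t'\le T$,
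$$\mathbb E\sum_{t\le t'}(\ell_{t,A_t}-\ell_{t,u})\le\mathbb E\Big[\sqrt{c_1Q_{t'}}+\frac{c_2}{\min_{t\le t'}q_t}\Big].$$

**Proposition 2** (Dann et al., 2023, Theorems 6 and 11). *Suppose that for every $\hat x$ there is a $\frac12$-iw-stable algorithm over $\mathcal X\setminus\{\hat x\}$ with $c_1,c_2\le c$, where $c\ge1$. Then one algorithm has adversarial regret $O(\sqrt{cT}+c\log^2T)$ and stochastic regret $O(c\log(T)/\Delta+c\log^2T)$.*

Their reduction is efficient whenever the base algorithms are.

## 4 Main Techniques

### 4.1 A bandit problem with a hidden rival

Let $b=\lceil2\log_2T\rceil+4$.

**Definition 3.** A *generator* consists of a key set $\mathcal K\subseteq\{0,1\}^n$, a distribution on $\mathcal K$, and a map
$$G=(G_0,G_1,\dots,G_T):\{0,1\}^n\to\{0,1\}^{2n}\times(\{0,1\}^b)^T$$
such that $G_0$ is injective on $\mathcal K$.

Each generator defines a problem $\mathcal P_G$. Every outcome carries a *label* $\sigma$, a *ticket* $z$ and a bit $\beta$. There are two kinds of outcome.

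- A *live* outcome is a triple $(k,s,\beta)\in\mathcal K\times[T]\times\{0,1\}$. Its label is $G_0(k)$ and its ticket is $G_s(k)$.
- A *blank* outcome is a triple $(\sigma,z,\beta)\in\{0,1\}^{2n}\times\{0,1\}^b\times\{0,1\}$ with $\sigma\notin G_0(\mathcal K)$.

There are three kinds of action.

- The *safe action* $o$ has loss $\beta/8$.
- A *guess* $g\in\{0,1\}^n$ has loss $0$ if the outcome is live with key $g$, and loss $1/2$ otherwise.
- A *probe* returns a signal through its loss. An integer signal $j<2^b$ has loss $\frac12+j2^{-b-1}$, and the signal $\perp$ has loss $1$.

The probes are the following.

- $\mathrm{read}(H)$, for $H\in\mathbb F_2^{b\times2n}$, returns $H\sigma$.
- $\mathrm{take}$ returns $z$.
- $\mathrm{ask}(y,i)$, for $y\in\{0,1\}^b$ and $i\in[n]$, returns the key bit $k_i$ if the outcome is live and either $\beta=1$ or $y\in\{G_j(k):j\ge s\}$. Otherwise it returns $\perp$.

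All losses have $O(\log T)$ bits, and the action set does not depend on $G$.

**Ideas of the construction.** The correct guess can tie with $o$ unnoticed. It can beat $o$ only in rounds with $\beta=1$, and those rounds leak the key. This makes the adversarial world easy. When the indices $s$ are i.i.d., a ticket taken in one round is valid in the next with probability at least $1/2$. This makes the stochastic world easy. An adversary that sets $s=t$, however, makes each ticket expire as soon as it is issued. An efficient learner must then keep paying for probes to find out whether $o$ has a rival.

### 4.2 Each world is easy

**Algorithm 1** (stochastic regime).

1. For each $i\in[n]$, repeat $\lceil2048\ln(nT)\rceil$ times: play $\mathrm{take}$, obtain $z$, and then play $\mathrm{ask}(z,i)$.
2. Let $\hat k_i$ be the bit returned more often for $i$, breaking ties arbitrarily.
3. Run UCB1 (Auer et al., 2002) on $\{o,\hat k\}$.

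**Lemma 4.** *For every generator, Algorithm 1 has stochastic regret $O\big(n\log(nT)+\min\{\log(T)/\Delta,\sqrt{T\log T}\}\big)$.*

**Algorithm 2** (adversarial regime). Start with the list $\mathcal L=\{o\}$ and weights $W_i(0)=W_i(1)=0$ for $i\in[n]$. If $q_t<1/T$ ever occurs, play $o$ from then on. Otherwise, in round $t$ set
$$\lambda_t=\max\Big\{\sqrt{Q_t},\ \max_{s\le t}\frac1{q_s}\Big\},\qquad\gamma_t=\frac1{2q_t\lambda_t},\qquad\omega_t=\frac n{q_t\gamma_t}.$$

1. With probability $1-\gamma_t$, play the proposal of EXP3 over $\mathcal L$. EXP3 is told that its feedback probability is $q_t(1-\gamma_t)$.
2. Otherwise, play $\mathrm{ask}(0,i)$ for a uniform $i$. If a bit $a$ is observed, add $\omega_t$ to $W_i(a)$.
3. If some $g\notin\mathcal L$ has $W_i(g_i)>2W_i(1-g_i)$ for all $i$, add it to $\mathcal L$ and restart EXP3.

**Lemma 5.** *For every generator, Algorithm 2 is $\frac12$-iw-stable over $\mathcal X$ with $c_1=\tilde O(n^2)$ and $c_2=\tilde O(n)$. For every $\hat x\ne o$, an efficient variant has the same guarantee over $\mathcal X\setminus\{\hat x\}$.*

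Both algorithms take time $\mathrm{poly}(n,\log T)$ per round, and neither evaluates $G$. The proofs are in Appendix A.

### 4.3 Both worlds are easy without a time limit

To apply Proposition 2, it remains to remove $o$. A learner with unlimited time can do this, because the label determines which guess is correct.

**Lemma 6.** *For every generator, there is a $\frac12$-iw-stable algorithm over $\mathcal X\setminus\{o\}$ with $c_1,c_2=O(n)$.*

The algorithm keeps one weight per key and is given in Appendix B. Proposition 2, together with the trivial regret bound $T$, now gives the following.

**Corollary 7.** *On $\mathcal P_G$, the reduction of Dann et al. has adversarial regret $\tilde O(n\sqrt T)$ and stochastic regret $\tilde O(n^2/\Delta)$.*

### 4.4 Hardness: Breaking the Generator → Best of Both Worlds

**Lemma 8.** *Assume one-way functions exist, and let $T=T(n)$ be polynomially bounded. For $n$ divisible by $5$, there are generators such that $G$ has polynomial-size circuits and $G(k)$, for a random key $k$, is indistinguishable from uniform by polynomial-size circuits.*

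**Theorem 9.** *Take the generators of Lemma 8 and any learner of polynomial size. The following holds for all large $n$ and all $R\in[1,T/64]$. If the learner has regret at most $R$ on every stochastic instance of $\mathcal P_G$ with $\Delta\ge3/8$, then on some fixed outcome sequence its regret is at least*
$$\frac{T}{4096\,R}.$$

The proofs are in Appendix C. Taking $T$ to be a large power of $n$ rules out an efficient algorithm with regrets $\mathrm{poly}(n)\,T^{\alpha}$ and $\mathrm{poly}(n)\,T^{\alpha'}$ in the two regimes whenever $\alpha+\alpha'<1$. In particular, an efficient algorithm that keeps the $\sqrt T$ adversarial rate also pays $\sqrt T$, up to $\mathrm{poly}(n)$ factors, on i.i.d. instances with a constant gap.

## 5 A Reduction for Coarse Feedback: Best of Both Worlds → Each World

Algorithm 1 reads about $2\log_2T$ bits from a single observation. We now show that some such feature is necessary for a separation.

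**Definition 10.** An algorithm has *resolution $M$* if it sees each loss only through a signal $\phi(\ell_{t,A_t})\in[M]$. Here $\phi$ is a fixed, possibly randomized map, applied independently in each round.

Any algorithm whose guarantee survives randomized rounding of the losses to $\{0,1\}$ can be run with resolution $2$.

**Theorem 11.** *Let $|\mathcal X|,|\mathcal W|\le2^d$ and $c\ge1$. Suppose that for every horizon $h\le T$:*

- *$\mathcal A$ has adversarial regret at most $\sqrt{ch}$;*
- *$\mathcal S$ has resolution $M$ and stochastic regret at most $\min\{\sqrt{ch},\,c/\Delta\}$.*

*Then Algorithm 3 has adversarial regret $O(\sqrt{cMT}\log T)$ and stochastic regret $\mathrm{poly}(c,d,M,\log T,1/\Delta)$. It makes $\mathrm{poly}(T)$ calls to $\mathcal A$, $\mathcal S$ and $\phi$, and takes $\mathrm{poly}(T,d)$ further time.*

The algorithm knows nothing about the problem except $d$. We assume that $\mathcal S$ returns an action on any sequence of signals. For nonnegative vectors, write $\rho(p,p')=\max_v|\sqrt{p(v)}-\sqrt{p'(v)}|$.

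**Algorithm 3** (rehearse and audit). Let $\Lambda=\lceil C\log T\rceil$ for a large absolute constant $C$. For $m=1,2,4,\dots$, set
$$N=96^2M\Lambda m^2,\quad r=\Lambda d(M+d)m^2,\quad B=2rmN,\quad L_j=2^jB,\quad h_j=2^jrm^3.$$
If $B\Lambda>\sqrt T$, run $\mathcal A$ for all remaining rounds. Otherwise make the following *attempt*, and move to the next $m$ if it aborts.

1. **Candidate.** Run $\mathcal S$ with horizon $m$, independently $r$ times. Let $\hat x$ be the action played most often. Play $\hat x$ for $L_0$ rounds, which form epoch $0$. Then perform Steps 2 and 3 for $j=1,2,\dots$, with Step 4 running alongside.
2. **Rehearsal $j$.** Let $S_j=\emptyset$, and let $\mu^j_{\hat x}$ be the empirical law of the signals of $\hat x$ in the earlier epochs. Simulate $r$ fresh runs of $\mathcal S$ with horizon $h_j$.
   - Answer a request for $x$ with a sample from $\mu^j_x$.
   - If $\mu^j_x$ is undefined, first play $x$ for $N$ real rounds, let $\mu^j_x$ be the empirical law of the signals, and add $x$ to $S_j$.
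   - A run *fails*, and stops unanswered, at its $(m+1)$-th request for an action other than $\hat x$. Otherwise it *passes*.
   - Abort if more than half of the runs fail.
3. **Epoch $j$.** In each of $L_j$ rounds, select at most one pair $(i,x)$ with $i\in\{j-1,j\}$, $i\ge1$ and $x\in S_i\cup\{\hat x\}$. The pair $(i,x)$ has probability $\pi_{i,x}$. Play $x$ and record its signal for that pair. If no pair is selected, play $\hat x$.
4. **Audit $i$.** *Window $i$* consists of epochs $i$ and $i+1$. After its $t$-th round, for every $t\ge L_i$, let $\tilde\mu_x(v)$ be the number of signals $v$ recorded for $(i,x)$, divided by $t\pi_{i,x}$. Abort if $\rho(\tilde\mu_x,\mu^i_x)>2\theta_{i,x}$ for some $x\in S_i\cup\{\hat x\}$.

The probabilities and tolerances are
$$\pi_{i,\hat x}=\tfrac14,\quad\theta_{i,\hat x}=\sqrt{8\Lambda/L_i},\qquad\pi_{i,x}=N/L_i,\quad\theta_{i,x}=\sqrt{\Lambda/N}\quad(x\in S_i).$$
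Since $|S_i|\le rm$, the selection probabilities sum to at most one, and $\hat x$ is played with probability at least $1/2$.

**Ideas of the reduction.** The time average of any outcome sequence is a legal stochastic instance. If $\mathcal S$ would settle on $\hat x$ for that instance, then $\hat x$ is nearly optimal for the sequence. The rehearsal finds the few actions that $\mathcal S$ inspects, and the audit checks that the time average agrees with the rehearsed model on them. An adaptive adversary sees these actions, so we repeat the rehearsal often enough for a union bound over all time averages. The proof is in Appendix D.

## 6 More Consequences

### 6.1 The trade-off is tight

**Proposition 12.** *For every generator and every $R\in[1,\sqrt T]$, an efficient algorithm for $\mathcal P_G$ has stochastic regret $R+\tilde O(n^2/\Delta)$ and adversarial regret $\tilde O(n^2T/R)$.*

The proof is in Appendix A.

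### 6.2 An unconditional barrier for blackbox reductions

A reduction that accesses the problem only by playing and by running Algorithms 1 and 2 does not depend on $G$. Against such reductions, no assumption is needed.

**Theorem 13.** *Let $n=\lceil\log_2T\rceil+4$, $\mathcal K=\{0,1\}^n$ and $R\in[1,T/64]$. Consider a learner of any running time that does not depend on $G$. Suppose that for every $G$ its regret is at most $R$ on stochastic instances with $\Delta\ge3/8$. Then for some $G$ and some fixed outcome sequence, its regret is at least $T/(4096R)$.*

The proof is in Appendix C. On these problems, Algorithms 1 and 2 meet the hypotheses of Theorem 11 with $c,d=\mathrm{polylog}(T)$ and $M=O(T^2)$. Hence no blackbox reduction can replace $M$ by $M^{o(1)}$ in both bounds of that theorem.

### 6.3 Stronger stability and time-varying losses

Dann et al. (2023, Theorem 25) avoid removing $\hat x$ when the base algorithm is *strongly* iw-stable, a notion that allows action-dependent feedback probabilities. By Theorem 9, our hard problem has no efficient algorithm of that kind with constants $\mathrm{poly}(n,\log T)$. By Lemma 5, it has an efficient iw-stable one. So the two notions are computationally inequivalent.

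Their stochastic guarantee also covers time-varying losses with a gap in every round. The adversary in the proof of Theorem 9 is of this type, with gap $\Omega(1/R)$. That proof therefore also shows that the i.i.d. assumption in Lemma 4 cannot be relaxed in this way.

## 7 Conclusion

Efficient algorithms for the two worlds need not yield an efficient algorithm for both, even when both guarantees are statistically attainable together. With coarse feedback and succinct actions and outcomes, they do.

The hard problem is artificial, and we do not know a natural one with the same behavior. Theorem 11 restricts where such a problem could be found. That theorem is only qualitative in the stochastic regime: it loses polynomial factors in $1/\Delta$ and $\log T$, and it does not treat corruption. Whether an efficient combination can keep the rate $\log(T)/\Delta$ is open.

# Appendices

## A Analysis for the Efficient Algorithms

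### A.1 The stochastic algorithm (Algorithm 1 / Lemma 4)

*Proof of Lemma 4.* Step 1 costs $O(n\log(nT))$. We show that $\{o,\hat k\}$ contains an optimal action with probability at least $1-1/T$. The standard two-armed bound for UCB1 then finishes the proof.

Suppose $o$ is not optimal. Probes are always worse than $o$, so some guess $g$ is optimal. Let $p$ be the probability that the outcome is live with key $g$. Then $(1-p)/2\le1/8$, so $p\ge3/4$.

Consider one pair of rounds for coordinate $i$. With probability $p^2$, both outcomes are live with key $g$. Conditioned on this, their indices $s,s'$ are i.i.d., so $s\ge s'$ with probability at least $1/2$. In that case the first ticket is accepted in the second round. Thus the pair returns $g_i$ with probability at least $p^2/2\ge9/32$. It returns $1-g_i$ with probability at most $1-p\le8/32$.

Hoeffding's inequality gives $\Pr(\hat k_i\ne g_i)\le1/(nT)$, and a union bound over $i$ proves the claim. ∎

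### A.2 The adversarial algorithm (Algorithm 2 / Lemma 5)

*Proof of Lemma 5.* The rounds from the first $q_t<1/T$ onward cost at most $T\le1/\min_{t\le t'}q_t$. By stopping earlier, we may assume $q_t\ge1/T$ throughout. Then $1\le\lambda_t\le T$, and $\omega_t=2n\lambda_t$ is nondecreasing.

**The list is short.** Every nonzero weight lies in $[2n,2nT^2]$. After the first insertion, $\max_aW_i(a)>0$ for every $i$. Two consecutively inserted guesses differ in some coordinate $i$. By the insertion rule, $\max_aW_i(a)$ more than doubles between the two insertions. Hence $|\mathcal L|\le J:=2+2n\log_2T$.

**Regret against the list.** Probes are dominated by $o$, so the comparator is $o$ or a guess $g$. For a guess, let $\tau$ be the minimum of $t'$ and the round in which $g$ is inserted. Put $u_t=o$ for $t\le\tau$ and $u_t=g$ afterward. For the comparator $o$, put $u_t=o$ throughout.

EXP3 on at most $J$ arms is $\frac12$-iw-stable with constants $(O(J\log J),0)$, by Lemma 10 of Dann et al. (2023) applied to constant policies. It is started at most $J$ times, and its feedback probability is at least $q_t/2$. Within each run, $u_t$ is constant and is determined at the start. By Cauchy–Schwarz, its proposals have regret $\mathbb E\sqrt{O(J^2\log J)\,Q_{t'}}$ against $(u_t)$. Probing adds at most
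$$\mathbb E\sum_{t\le t'}\gamma_t\le\mathbb E\sum_{t\le t'}\frac1{2q_t\sqrt{Q_t}}\le\mathbb E\sqrt{Q_{t'}}.$$

**Regret before insertion.** It remains to bound $\mathbb E\sum_{t\le\tau}(\ell_{t,o}-\ell_{t,g})$. Let $v_t$ indicate that $w_t$ answers $\mathrm{ask}(0,\cdot)$ with a bit. Let $m_{t,i}$ indicate that its answer for coordinate $i$ is $g_i$. For every $i$,
$$\ell_{t,o}-\ell_{t,g}\le\tfrac18v_t(4m_{t,i}-3).\tag{1}$$
Indeed, if $v_t=0$, then the outcome is blank or has $\beta=0$, so the left side is nonpositive. If $v_t=1$, the left side is at most $1/8$, and it is at most $-3/8$ when $m_{t,i}=0$.

Let $Z_{t,i}$ be the value of $W_i(g_i)-2W_i(1-g_i)$ after round $t$. Given the past, $q_t$ and $w_t$, it changes by $\omega_t(3m_{t,i}-2)$ with probability $v_t/\omega_t$, and is otherwise unchanged. Define
$$U_{t,i}=\frac16\sum_{s\le t}v_s(4m_{s,i}-3)-\frac15Z_{t,i}.$$
Under the same conditioning,
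$$\mathbb E\,e^{(U_{t,i}-U_{t-1,i})/\omega_t}\le\exp\Big(\frac{v_t}{\omega_t}\Big[\frac{4m_{t,i}-3}6+e^{-(3m_{t,i}-2)/5}-1\Big]\Big)\le1,$$
because $e^{-1/5}\le5/6$ and $e^{2/5}\le3/2$.

The function $\omega\mapsto\omega\ln\big(\frac1n\sum_ie^{U_i/\omega}\big)$ is nonincreasing. With Jensen's inequality, this shows that $\omega_t\ln\big(\frac1n\sum_ie^{U_{t,i}/\omega_t}\big)$ is a supermartingale starting at zero. Therefore
$$\mathbb E\max_iU_{\tau,i}\le\mathbb E[\omega_\tau]\ln n.$$
Since $g$ was not inserted before round $\tau$, some $i$ has $Z_{\tau-1,i}\le0$, and so $Z_{\tau,i}\le\omega_\tau$. Summing (1) for this $i$ gives
$$\mathbb E\sum_{t\le\tau}(\ell_{t,o}-\ell_{t,g})\le\tfrac34\,\mathbb E\big[\max_iU_{\tau,i}+\omega_\tau/5\big]\le2n(1+\ln n)\,\mathbb E\lambda_{t'}.$$
Adding the three contributions gives the stated constants.

To exclude a guess, never insert it. To exclude a probe $\mathrm{ask}(0,i)$, use a fixed nonzero ticket in place of $0$. No other probes are played, and the proof is unchanged. ∎

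### A.3 The trade-off (Proposition 12)

*Proof of Proposition 12.* Run Steps 1 and 2 of Algorithm 1. Then run Algorithm 2 with initial list $\{o,\hat k\}$, $q_t=1$, $\gamma_t=R/(2T)$ and $\omega_t=n/\gamma_t$. Replace EXP3 by Tsallis-INF, run on the rounds without a probe. On $J$ arms, Tsallis-INF has adversarial regret $O(\sqrt{JT})$ and stochastic regret $O(J\log(T)/\Delta)$ (Zimmert and Seldin, 2021).

As in A.2, the list has size $J=\tilde O(n)$, and the regret before insertion is $\tilde O(nT/R)$. The probes cost at most $R+\tilde O(n)$. In the adversarial regime, each of the at most $J$ runs costs $O(\sqrt{JT})$, as one sees by padding it with zero losses. The total is $\tilde O(n^2T/R)$.

In the stochastic regime, the list contains the optimal action from the start with probability at least $1-1/T$. Each run then costs $O(J\log(T)/\Delta)$. ∎

## B Analysis for Removing the Safe Action (Lemma 6)

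*Proof of Lemma 6.* Every action outside $\mathcal K\cup\{o\}$ always has loss at least $1/2$. It therefore suffices to compete with guesses in $\mathcal K$. For these, define the gain $r_t(g)=1-2\ell_{t,g}$. By injectivity and the definition of blank outcomes, $r_t(g)=\mathbb I\{G_0(g)=\sigma_t\}$, where $\sigma_t$ is the label of $w_t$. At most one guess has gain $1$.

Set
$$\eta_t=\min\Big\{\sqrt{n/Q_t},\ \tfrac12\min_{s\le t}q_s\Big\},\qquad\gamma_t=\frac{\eta_t}{q_t},\qquad P_t(g)\propto\exp\Big(\eta_t\sum_{s<t}\hat r_s(g)\Big).$$
With probability $\gamma_t$, play $\mathrm{read}(H)$ for a uniform $H$. Otherwise play a guess drawn from $P_t$.

Call $g$ *confirmed* if feedback arrives and either the read returns $HG_0(g)$, or $g$ was played with loss zero. Define
$$\hat r_t(g)=\frac{\mathbb I\{g\text{ is confirmed}\}}{\kappa_t(g)},\qquad\kappa_t(g)=q_t\big(\gamma_t+(1-\gamma_t)P_t(g)\big)\ge\max\{\eta_t,\,q_tP_t(g)\}.$$
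A correct guess is confirmed with probability $\kappa_t(g)$, and an incorrect one with probability $\eta_t2^{-b}$. Hence $\eta_t\hat r_t\le1$. Given the past, $q_t$ and $w_t$, we also have
$$r_t(g)\le\mathbb E\,\hat r_t(g)\le r_t(g)+2^{-b},\qquad\eta_t\,\mathbb E\langle P_t,\hat r_t^2\rangle\le\frac{\eta_t}{q_t}+2^{-b}.$$
The standard bound for exponential weights with nonincreasing rates is
$$\sum_{t\le t'}\big(\hat r_t(g)-\langle P_t,\hat r_t\rangle\big)\le\frac{\ln|\mathcal K|}{\eta_{t'}}+\sum_{t\le t'}\eta_t\langle P_t,\hat r_t^2\rangle.$$
Taking expectations and adding the cost of the reads, the regret is at most
$$\mathbb E\Big[\frac n{\eta_{t'}}+2\sum_{t\le t'}\frac{\eta_t}{q_t}\Big]+T2^{-b}=O\Big(\mathbb E\Big[\sqrt{nQ_{t'}}+\frac n{\min_{t\le t'}q_t}\Big]\Big).\qquad∎$$

## C Analysis for the Lower Bounds

### C.1 The generator (Lemma 8)

*Proof of Lemma 8.* Write $n=5m$. One-way functions give pseudorandom generators of any polynomial stretch (Håstad et al., 1999). Take two of them,
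$$F:\{0,1\}^m\to\{0,1\}^{4m},\qquad F':\{0,1\}^m\to\{0,1\}^{6m+bT}.$$
Fix $E\in\mathbb F_2^{4m\times m}$ such that $Ea\ne F(e)+F(e')$ for all $a\ne0$ and all $e,e'$. A random matrix fails this with probability at most $2^{3m}2^{-4m}$.

Let $\mathcal K=\{(a,F(e)):a,e\in\{0,1\}^m\}$, with $a$ and $e$ drawn uniformly. Set
$$G(a,p)=(p+Ea,\ F'(a)),$$
cut into one block of $2n$ bits and $T$ blocks of $b$ bits. By the choice of $E$, the first $4m$ bits determine the key within $\mathcal K$.

For indistinguishability, first replace $p=F(e)$ by a uniform string. Then $p+Ea$ is uniform and independent of $a$, so $F'(a)$ can also be replaced by a uniform string. ∎

### C.2 The separation (Theorems 9 and 13)

*Proof of Theorem 9.* Let $\varepsilon$ be the power of two in $\big(\frac1{64R},\frac1{32R}\big]$.

**The test.** On input $(\sigma,z_1,\dots,z_T)$, draw independent $\beta_t\sim\mathrm{Bernoulli}(\varepsilon)$. Simulate the learner, answering in round $t$ as the blank outcome $(\sigma,z_t,\beta_t)$ would. Call the run *spoiled* if in some round $t$ the learner plays

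1. an ask while $\beta_t=1$,
2. $\mathrm{ask}(y,i)$ with $y\in\{z_t,\dots,z_T\}$, or
3. a guess $g$ with $G_0(g)=\sigma$.

A polynomial-size circuit can perform the simulation and decide whether the run is spoiled.

**Uniform input.** Except with probability $2^{-n}$, we have $\sigma\notin G_0(\{0,1\}^n)$. For each such $\sigma$, event 3 is impossible, and the simulation is exactly a stochastic instance in which $o$ is optimal with gap at least $3/8$. The expected number of asks is therefore at most $8R/3$. Since $\beta_t$ is independent of $A_t$, event 1 has probability at most $8R\varepsilon/3\le1/12$.

The action $A_t$ is also independent of $z_t,\dots,z_T$. Hence event 2 has probability at most $T^22^{-b}\le1/16$.

**Input $G(k)$.** By indistinguishability, the run is spoiled with probability at most $\frac1{12}+\frac1{16}+o(1)$, which is at most $\frac14$ for large $n$.

Until it is spoiled, the simulation coincides with real play against the live outcomes $w_t=(k,t,\beta_t)$. Indeed, the feedback can differ only on a correct guess or a successful ask, and each of these spoils the run. On these outcomes, the guess $k$ has loss zero in every round. In an unspoiled run, the learner loses at least $\beta_t/8$ in round $t$.

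A binomial variable is at least the floor of its mean with probability at least $1/2$. So with probability at least $1/4$, the run is unspoiled and $\sum_t\beta_t\ge\lfloor\varepsilon T\rfloor$. Since $\varepsilon T\ge1$ and losses are nonnegative, the expected regret against $k$ is at least
$$\frac{\lfloor\varepsilon T\rfloor}{32}\ge\frac{\varepsilon T}{64}\ge\frac T{4096R}.$$
Some fixed choice of $k$ and $\beta_1,\dots,\beta_T$ attains this average. ∎

*Proof of Theorem 13.* Draw $G_0$ as a uniform injection, $G_1,\dots,G_T$ as uniform functions, and $k$ uniformly, all independently. Then $G(k)$ is uniform and independent of $k$. Run the same simulation on $G(k)$.

Every $\sigma$ is a blank label for some generator, and the learner is the same for all generators. So the bounds $1/12$ and $1/16$ for events 1 and 2 still hold. Event 3 requires guessing $k$, which is independent of the simulated run. It therefore has probability at most $T2^{-n}\le1/16$.

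The run is thus spoiled with probability at most $1/4$. We conclude as before, averaging over $G$ as well. ∎

## D Analysis for the Reduction (Algorithm 3 / Theorem 11)

For a distribution $\nu$ on $\mathcal W$, let $\nu_x$ be the law of $\phi(\ell(w,x))$ when $w\sim\nu$. We use two standard facts.

First, the Hellinger bound on total variation gives, for laws $p,p'$ on $[M]$,
$$\mathrm{TV}(p^{\otimes h},p'^{\otimes h})\le\sqrt{hM}\,\rho(p,p').\tag{2}$$

Second, let $X_s$ be adapted indicators with conditional means $p_s$. Freedman's inequality, with a union bound over dyadic values of $\sum_sp_s$, shows that with probability at least $1-T^{-8}$,
$$\Big|\sqrt{\textstyle\sum_{s\le t}X_s}-\sqrt{\textstyle\sum_{s\le t}p_s}\Big|\le\sqrt\Lambda\qquad\text{for all }t\le T.\tag{3}$$
An attempt is made only if $M\le B\le T$, so we apply (3) at most $O(T^3)$ times. All failure events below have total probability $O(1/T)$ and contribute $O(1)$ regret.

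The parameters satisfy
$$3\sqrt{h_iM}\,\theta_{i,\hat x}=\tfrac1{16},\qquad3\sqrt M\,\theta_{i,x}=\tfrac1{32m}\quad(x\in S_i),\qquad h_i\ge2m.\tag{4}$$
Call a run in rehearsal $i$ *$\nu$-accurate* if $\mathrm{TV}(\mu^i_x,\nu_x)\le1/(16m)$ for every $x\ne\hat x$ on which it receives an answer.

**Lemma 14.** *Condition on the history before a run of rehearsal $i$, and fix $\nu$ with $\rho(\nu_{\hat x},\mu^i_{\hat x})\le3\theta_{i,\hat x}$. The run can be coupled with a genuine run of $\mathcal S$ on $\nu$ so that the event "the rehearsed run is $\nu$-accurate and exactly one of the two runs passes" has probability at most $1/8$.*

*Proof.* Give both runs the same internal randomness. Draw their $h_i$ potential answers for $\hat x$ in advance. By (2) and (4), these two sequences can be made equal except with probability $1/16$.

While the runs agree, couple each answer for $x\ne\hat x$ maximally. This is possible even against an adaptive adversary, because $\mu^i_x$ is fixed before the answer is drawn. There are at most $m$ such answers. The probability of a first disagreement at an action with $\mathrm{TV}(\mu^i_x,\nu_x)\le1/(16m)$ is therefore at most $1/16$. ∎

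**Lemma 15.** *Against any adversary, the following holds with probability $1-O(1/T)$. Whenever audit $i$ succeeds after $t$ rounds of its window, every $u\in\mathcal X$ satisfies*
$$\sum_s(\ell_{s,\hat x}-\ell_{s,u})\le32\,t\sqrt{c/h_i}=O\big(\sqrt{cM\Lambda L_i}\big),$$
*where the sum is over those $t$ rounds.*

*Proof.* Condition on the history before rehearsal $i$. Let $\mathcal B$ be the set of distributions $\nu$ such that $\rho(\nu_{\hat x},\mu^i_{\hat x})\le3\theta_{i,\hat x}$ and $\hat x$ is suboptimal under $\nu$ by more than $32\sqrt{c/h_i}$.

**One distribution.** Fix $\nu\in\mathcal B$. A passing run plays $\hat x$ at least $h_i/2$ times. The regret of $\mathcal S$ is at most $\sqrt{ch_i}$, so a genuine run on $\nu$ passes with probability at most $1/16$. By Lemma 14, each rehearsed run is passing and $\nu$-accurate with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, the probability that at least half of the runs are so is at most $e^{-r/8}$.

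**A net.** Put $D(\nu,\nu')=\max_x\mathrm{TV}(\nu_x,\nu'_x)$. Let $\nu'$ be the empirical distribution of $K$ samples from an arbitrary $\nu$. For each $x$, we have $\mathbb E\,\mathrm{TV}(\nu_x,\nu'_x)\le\frac12\sqrt{M/K}$. McDiarmid's inequality and a union bound over $x$ show that, with positive probability,
$$D(\nu,\nu')\le\tfrac12\sqrt{M/K}+\sqrt{d/K}.$$
This is at most $1/(64m)$ for some $K=O(m^2(M+d))$. There are at most $2^{dK}$ such empirical distributions. Hence $\mathcal B$ contains a $1/(32m)$-net of itself of size at most $2^{dK}$.

For large $C$, we have $2^{dK}e^{-r/8}\le T^{-8}$. So we may assume that, for every net point $\nu$, fewer than half of the runs are passing and $\nu$-accurate.

**The audit.** Let $\bar\nu$ be the empirical distribution of the outcomes in the $t$ rounds. Apply (3) to the recorded signals, conditioning on each round's outcome. Since $t\ge L_i$, this gives $\rho(\tilde\mu_x,\bar\nu_x)\le\theta_{i,x}$. A successful audit then implies $\rho(\bar\nu_x,\mu^i_x)\le3\theta_{i,x}$ for all $x\in S_i\cup\{\hat x\}$. By (2) and (4), $\mathrm{TV}(\bar\nu_x,\mu^i_x)\le1/(32m)$ on $S_i$.

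If $\bar\nu$ were in $\mathcal B$, every run would be $\nu$-accurate for the net point $\nu$ nearest to $\bar\nu$. At least half of the runs passed, which is a contradiction. Thus $\bar\nu\notin\mathcal B$. Since $\bar\nu$ meets the first condition defining $\mathcal B$, it violates the second, and this is the claim. ∎

*Proof of Theorem 11.* An attempt has $O(\Lambda)$ epochs. Choosing the candidate takes at most $B$ rounds, and so does each rehearsal. Each window selects actions other than $\hat x$ at most $3B/2$ times in expectation. Epochs $0$ and $1$ have $3B$ rounds in total. All these rounds together cost $O(B\Lambda)$ per attempt.

**Adversarial regime.** Suppose the last epoch in which an attempt plays is $j\ge2$. Apply Lemma 15 to each of the epochs $1,\dots,j-2$, using the first audit of its own window. Apply it once more to window $j-1$, up to the round before the last one played. Since the epoch lengths double, an attempt of length $T'$ has regret
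$$O\big(B\Lambda+\sqrt{cM\Lambda T'}\big).$$
There are $O(\log T)$ attempts, and their values of $B\Lambda$ grow geometrically up to at most $\sqrt T$. By Cauchy–Schwarz, they cost $O(\sqrt{cMT}\log T)$ in total. The final run of $\mathcal A$ adds at most $\sqrt{cT}$.

**Stochastic regime.** Let $\nu$ have optimal action $x^\star$ and gap $\Delta>0$. Let $m^\star$ be the least power of two that is at least $16c/\Delta^2$. The corresponding value of $B$ is
$$B^\star=O\big(\Lambda^2dM(M+d)(c/\Delta^2)^5\big).$$
If $B^\star\Lambda>\sqrt T$, the regret is at most $T<(B^\star\Lambda)^2$ and we are done. Assume otherwise.

We claim that attempt $m^\star$, if reached, chooses $x^\star$ and never aborts, except with probability $O(1/T)$.

- *Candidate.* For every horizon, $\mathcal S$ makes at most $c/\Delta^2\le m^\star/16$ suboptimal plays in expectation. By Hoeffding's inequality over the $r$ runs, Step 1 selects $x^\star$ except with probability $e^{-r/8}$.
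- *Models.* By (3), $\hat x$ is played at least $L_i/8$ times in epoch $i-1$. Applying (3) to the signals then gives $\rho(\mu^i_x,\nu_x)\le\theta_{i,x}$ for every modeled action. In particular, every rehearsed run is $\nu$-accurate.
- *Rehearsals.* By Markov's inequality, a genuine run fails with probability at most $1/16$. By Lemma 14, each rehearsed run is failing and $\nu$-accurate with conditional probability at most $1/4$. So fewer than half of the runs fail, except with probability $e^{-r/8}$.
- *Audits.* Applying (3) without conditioning on the current outcome gives $\rho(\tilde\mu_x,\nu_x)\le\theta_{i,x}$. By the triangle inequality, every audit succeeds.

It remains to bound the cost of the attempts with $m\le m^\star$. An attempt with $\hat x=x^\star$ costs $O(B^\star\Lambda)$. Suppose instead that $\hat x\ne x^\star$ and that the attempt reaches epoch $j\ge2$. By Hoeffding's inequality, the average of $\ell_{t,\hat x}-\ell_{t,x^\star}$ over epoch $j-1$ is at least $\Delta-\sqrt{\Lambda/L_{j-1}}$, except with probability $T^{-8}$. Lemma 15 bounds the same average by $O(\sqrt{cM\Lambda/L_{j-1}})$. Hence $L_j=O(cM\Lambda/\Delta^2)=O(B^\star)$, and this attempt also costs $O(B^\star\Lambda)$. The total regret is $O(B^\star\Lambda^2)$.

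**Running time.** There are $O(\log^2T)$ rehearsals. Each consists of $r\le\sqrt T$ runs of length $h_j\le T$. The remaining work handles $\mathrm{poly}(T)$ counters. ∎
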